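# How Much Better Than SGD Does Sharpness-Aware Minimization Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) showed that a phase of Sharpness-Aware Minimization (SAM), followed by a phase of stochastic gradient descent (SGD), lets a two-layer convolutional ReLU network overfit benignly on signals too weak for SGD. We remove the SGD phase and determine the test error, with its constant, in two regimes of the perturbation radius. For small radii and wide networks, one formula describes both SGD and SAM. It shows that SAM multiplies the effective sample size by a factor exponential in the squared radius, and it locates a sharp radius between harmful and benign overfitting. For large radii, SAM attains at polylogarithmic width the error of the best linear classifier of the summed patches. The resulting signal threshold does not depend on the dimension or the sample size, and no network of this architecture can improve its leading constant. Both results allow any label noise rate below one half.

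## 1 Introduction

Large networks can fit corrupted labels, and the optimizer often decides whether they still generalize. SAM (Foret et al., 2021) evaluates each gradient after a short ascent step. Most explanations of its success rely on the Hessian, which does not see the changes of activation pattern that such a step causes in a ReLU network.

Chen et al. (2023) analyzed these changes in a model with one signal patch $\pm\mu$ and $P-1$ Gaussian noise patches of variance $\sigma_p^2$ in dimension $d$. Write $\kappa=\|\mu\|/((P-1)\sigma_p)$. With $n$ samples, their Theorem 3.2 places the transition for SGD at $n\kappa^4\asymp d$. Their Theorem 4.1 gives benign overfitting for $\kappa\ge\tilde\Omega(1)$ if SAM is run first and SGD afterwards. To our knowledge, this remains the strongest guarantee for SAM in this model.

That guarantee does not say whether SAM itself can fit the data and generalize. It covers one order of magnitude of the radius, and it has no matching lower bound. We address all three points. Below, $m$ is the width, $B$ the batch size, $\sigma_0$ the initialization scale and $\tau$ the radius.

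**Theorem 1.1 (Informal statement of Theorems 3.2 and 4.1 and Proposition 4.2).** *Let $p<1/2$ be the label noise rate and $\theta=\tau/(\sigma_0\sqrt{Bm})$. Run SAM with a constant radius throughout. Under regularity conditions, the following hold with high probability.*

1. ***For small radii** and $m\ge d/n$, the training loss falls below $\epsilon$ and the test error is asymptotically*
$$p+(1-2p)\,\Phi\Big(-\frac{(1-2p)\kappa^2}{q(\theta)}\sqrt{\frac nd}\Big).$$
*Here $q$ is explicit, $q(0)=1/2$ corresponds to SGD, and $q(\theta)=e^{-(1+o(1))\theta^2}$ as $\theta\to\infty$.*

2. ***For large radii** and $m\ge\tilde\Omega(1)$, the test error is asymptotically $p+(1-2p)\Phi(-\kappa)$. For a suitable $\sigma_0=\tilde\Theta(1/(P\sigma_p\sqrt d))$, the training loss is below $\epsilon$ at the same time.*

3. ***For every network** of this architecture, the test error is at least $p+\frac12(1-2p)\Phi(-\kappa)$.*

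The paper makes three contributions.

- **Benign overfitting by SAM alone, at the optimal signal strength.** The condition $\kappa\ge\sqrt{2\log(1/\epsilon)}$ suffices, and its constant is best possible as $\epsilon\to0$.
- **An exact transition in the radius.** For weak signals and wide networks, overfitting turns from harmful to benign at
$$\tau=(1+o(1))\,\sigma_0\sqrt{\frac{Bm}{2}\log\frac{d}{(1-2p)^2n\kappa^4}}.$$
- **A wider range of parameters.** We allow every $p<1/2$, a radius smaller by a factor $\tilde\Theta(\sqrt m)$, and a learning rate larger by a factor $\tilde\Theta(\sqrt d)$. Under label noise and a large enough radius, the guarantee holds for all time after a burn-in.

**Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density. We put $S(x)=1/(1+e^{-x})$ and $\sigma(x)=\max\{x,0\}$, and set $\sigma'(0)=\operatorname{sign}(0)=1$. Vector norms are Euclidean. A tilde on $O,\Omega,\Theta$ hides logarithmic factors.

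## 2 Preliminaries

### 2.1 Data distribution

**Definition 2.1.** Fix $\mu\in\mathbb R^d$, $P\ge2$ and $p\in[0,1/2)$. Draw $\hat y$ uniformly from $\{\pm1\}$ and, independently, $\xi\sim N(0,\sigma_p^2I)$. The input $x$ has $P$ patches. One equals $\hat y\mu$ and the others equal $\xi$. The observed label $y$ is $\hat y$, flipped independently with probability $p$.

This is the model of Chen et al. (2023). As in their gradient formulas and test error analysis, the signal patch carries the true label. We put
$$s=(P-1)\sigma_p,\qquad z=(P-1)\xi,\qquad D=s^2d,\qquad \kappa=\|\mu\|/s,\qquad \nu=1-2p.$$

### 2.2 Neural Network and Training Loss

The network applies $2m$ filters to each patch and sums the results:
$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle w_{j,r},\hat y\mu\rangle)+\sigma(\langle w_{j,r},z\rangle)\big].$$
The training set $\mathcal S$ consists of $n$ independent samples. For a set $I$ of samples, $L_I(W)$ is the average of $\log(1+e^{-y_if(W,x_i)})$ over $I$. The test error is
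$$L^{0-1}_{\mathcal D}(W)=p+\nu\,\mathcal E(W),\qquad \mathcal E(W)=\mathbb P(\operatorname{sign}f(W,x)\ne\hat y).$$

### 2.3 Training Algorithm

The initial weights $W^0$ have independent $N(0,\sigma_0^2)$ entries. In epoch $t$, the samples are split into $n/B$ batches $I_{t,b}$ of size $B$, independently of the data and of $W^0$. A step on batch $I$ is
$$\tilde W=W+\tau\frac{\nabla L_I(W)}{\|\nabla L_I(W)\|_F},\qquad W\leftarrow W-\eta\nabla L_I(\tilde W),$$
with $\tilde W=W$ if the gradient vanishes. SGD is the case $\tau=0$. The iterate before batch $b$ of epoch $t$ is $W^{(t,b)}$, and $W^{(t)}=W^{(t,0)}$.

We evaluate the whole gradient at $\tilde W$. The recursion in Lemma D.1 of Chen et al. (2023) keeps the loss derivatives at $W$.

We use the normalized parameters
$$\beta=\sigma_0\sqrt D,\qquad \theta=\frac{\tau}{\sigma_0\sqrt{Bm}},\qquad h=\frac{\eta D}{Bm},\qquad \lambda=\frac{\eta n\|\mu\|^2}{2Bm}=\frac{hn\kappa^2}{2d}.$$

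## 3 Result for SGD and Small-Radius SAM

Fix $\epsilon,\delta\in(0,1/2)$ and let $K=\log(nmd/(h\epsilon\delta))$.

**Condition 3.1.** For a sufficiently large absolute constant $C$ and some $\Lambda\ge C\max\{K,1/\nu\}$:

1. The dimension satisfies $d\ge\Lambda^{100}(1+\theta)^2\max\{n^2,n\kappa^2\}$.
2. The sample size and width satisfy $n,m\ge\Lambda^{100}$.
3. The batch size satisfies $B\nu^2\ge1.8$.
4. The initialization satisfies $\max\{\Lambda^{-10},\Lambda^2/\kappa\}\le\beta\le\Lambda^3$.
5. The learning rate satisfies $h\le\Lambda^{-20}$.

One should think of $\Lambda$ as polylogarithmic. We have not optimized its exponents. For $\theta=\tilde O(1)$, items 1 and 2 are requirements already made by Chen et al. (2023). Item 3 holds for every $B\ge2$ if $p\le1/40$, and for a constant $B$ at every fixed $p<1/2$. Item 4 is the initialization scale of their SAM theorem.

We write $x\simeq x'$ to mean $|x-x'|\le(x'+\epsilon)/\Lambda$. Define
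$$\vartheta(x)=\frac{\theta}{\sqrt{1/2+\Phi(-x)}},\qquad u_*=\max_{x\ge0}\{\vartheta(x)-x\},\qquad q=q(\theta)=\Phi(-u_*).\tag{3.1}$$

**Theorem 3.2 (Exact transition).** *Suppose Condition 3.1 holds with $\beta=\Lambda^{-10}$ and $h\ge\Lambda^{-25}$. Suppose also that*
$$m\ge d/n,\qquad q\ge\Lambda^{50}\max\{d^{-1/2},n\kappa^2/d\}.$$
*With probability at least $1-\delta$, for every epoch $t\in[1/(qh),e^K]$:*

1. *The training loss satisfies $L_{\mathcal S}(W^{(t)})\le4/(qht)$.*
2. *The test error satisfies $\mathcal E(W^{(t)})\simeq\Phi(-M)$, where $M=\nu\kappa^2\sqrt{n/d}\,/q$.*

The time interval extends past $4/(qh\epsilon)$, so the loss falls below $\epsilon$. For SGD, $M=2\nu\kappa^2\sqrt{n/d}$. SAM therefore replaces $n$ by $n/(2q)^2$ in the error formula of SGD.

For $\theta\ge1$, taking $x=\sqrt{2\log\theta}$ in (3.1) gives
$$\sqrt2\theta-\sqrt2-\sqrt{2\log\theta}\le u_*\le\sqrt2\theta,$$
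so $q=e^{-(1+o(1))\theta^2}$. When $\nu^2n\kappa^4/d\to0$, the transition $M\asymp1$ occurs at the radius stated in the introduction. The lower bound on $q$ permits $M$ to reach $\Lambda^{23}$, so the theorem covers the entire passage from test error $1/2$ to test error $p$.

The SGD theorem of Chen et al. (2023) uses a polynomially smaller initialization than their SAM theorem. The next result lets us compare the two algorithms from the same initial weights, at every admissible width.

**Proposition 3.3.** *Suppose Condition 3.1 holds, $\tau=0$ and $n\kappa^4\le10^{-4}d$. With probability at least $1-\delta$, $\mathcal E(W^{(t)})\ge0.2$ for all $t\le e^\Lambda$.*

### 3.1 Analysis of the Mini-Batch Dynamics

Write
$$u_{j,r,i}=\langle w_{j,r},z_i\rangle,\qquad v_{j,r}=\langle w_{j,r},j\mu\rangle,\qquad f_i=f(W,x_i),\qquad a_i=S(-y_if_i).$$
A tilde denotes the value at $\tilde W$, and a superscript $0$ the initial value. We drop indices when they are clear.

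A filter $(j,r)$ and a sample $i$ form a *matched* pair if $j=y_i$, and a *mismatched* pair otherwise. A *visit* to $i$ is a step whose batch contains $i$. A pair *fires* at a visit if $\tilde u_{j,r,i}\ge0$.

We use the signal-noise decomposition of Cao et al. (2022) and Kou et al. (2023). The following form is obtained by writing out $\nabla L_I(\tilde W)$.

**Lemma 3.4.** *At every iterate,*
$$w_{j,r}=w^0_{j,r}+j\gamma_{j,r}\frac{\mu}{\|\mu\|^2}+\sum_{i=1}^n jy_i\rho_{j,r,i}\frac{z_i}{D}.$$
*The coefficients start at zero. A step on batch $I$ adds $h\tilde a_i$ to $\rho_{j,r,i}$ if the pair fires, and it adds to $\gamma_{j,r}$ the amount*
$$\frac{2\lambda}{n}\sum_{i\in I}\tilde a_i\,y_i\hat y_i\,\mathbf 1\{j\hat y_i\tilde v_{j,r}\ge0\}.$$

Let the *clock* $c_i$ be the sum of $h\tilde a_i$ over past visits to $i$. Then $0\le\rho_{j,r,i}\le c_i$ and $|\gamma_{j,r}|\le(\kappa^2/d)\sum_ic_i$. Each $\gamma_{j,r}$ moves by at most $2\lambda$ within an epoch.

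Formula (3.1) describes a race. Measure preactivations in units of $\beta$. When the clocks read $\beta x$, half of the matched filters and a fraction $\Phi(-x)$ of the mismatched filters are active. The normalized ascent step then lowers each active matched preactivation by $\vartheta(x)$.

A matched pair that started at $u$ keeps firing only if $u+x$ stays above $\vartheta(x)$ for all $x$, that is, if $u>u_*$. Thus a fraction $q$ of the filters memorizes each sample. Fitting the data takes time proportional to $1/q$, and the signal coefficients grow throughout that time. Appendix B gives the proof.

## 4 Result for Large-Radius SAM

Define
$$\Gamma_0=0,\qquad \Gamma_{t+1}=\Gamma_t+\lambda\big(1-p-S(\Gamma_t)\big),$$
$$T_0=\Big\lceil\frac1{\Lambda^2\lambda}\Big\rceil,\qquad G=1+\frac{\sqrt{2\log(8n/\delta)}}{\kappa}.$$
The sequence $\Gamma_t$ increases to $\log((1-p)/p)$.

**Theorem 4.1.** *Suppose Condition 3.1 holds. Let $\bar\Gamma\in[1/G,\log\Lambda]$ and suppose $\theta\ge C\sqrt K\,e^{2G\bar\Gamma}$. With probability at least $1-\delta$, for every $t\ge T_0$ with $\Gamma_t\le\bar\Gamma$:*

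1. *The test error satisfies $\mathcal E(W^{(t)})\simeq\Phi(-\kappa)$.*
2. *If $\beta\ge\Lambda$, every training margin is at least $\beta/3$, and $L_{\mathcal S}(W^{(t)})\le\epsilon$.*
3. *If $\beta\le\Gamma_t$, the network fits every clean training label and no flipped one.*

The epoch $T_0$ always qualifies, and with $\bar\Gamma=1/G$ a radius $\theta$ of order $\sqrt K$ suffices. By Theorem 3.2, item 1 can fail for $\theta=o(\sqrt{\log d})$, so this order is necessary when $K=O(\log d)$.

If $p\ge1/\Lambda$, the choice $\bar\Gamma=\max\{1/G,\log((1-p)/p)\}$ covers **all** $t\ge T_0$. For constant $p$ and $\kappa\ge\sqrt{\log(n/\delta)}$, this still needs only $\theta$ of order $\sqrt K$. Items 2 and 3 show that logarithmic factors in $\sigma_0$ decide whether large-radius SAM interpolates.

**Proposition 4.2.** *For every width and every $W$, $\mathcal E(W)\ge\frac12\Phi(-\kappa)$.*

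Since $\Phi(-\kappa)\le\frac12e^{-\kappa^2/2}$, the two results determine the signal threshold.

**Corollary 4.3.** *Suppose Condition 3.1 holds with $\beta=\Lambda^2$ and $\theta=Ce^2\sqrt K$. If*
$$\|\mu\|\ge(P-1)\sigma_p\sqrt{2\log(1/\epsilon)},$$
*then with probability at least $1-\delta$, SAM gives $L_{\mathcal S}(W^{(T_0)})\le\epsilon$ and $L^{0-1}_{\mathcal D}(W^{(T_0)})\le p+\nu\epsilon$. Conversely, a network with test error at most $p+\nu\epsilon$ exists only if $\Phi(-\kappa)\le2\epsilon$. As $\epsilon\to0$, this forces $\kappa\ge(1-o(1))\sqrt{2\log(1/\epsilon)}$.*

### 4.1 Noise Memorization Prevention

Our starting point is the observation of Chen et al. (2023, Lemma 4.3) that the ascent step deactivates matched pairs. Three further facts give Theorem 4.1.

First, mismatched pairs still fire until their preactivations reach zero. This gives every training sample a margin of about $\beta/\sqrt{2\pi}$, with negligible effect on fresh inputs. It is what makes an SGD phase unnecessary.

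Second, the perturbation removes this margin from the forward pass. The signal coefficients therefore evolve as if nothing had been memorized, and they track $\Gamma_t$.

Third, every appreciable deviation from these dynamics increases a mismatched noise coefficient. Those coefficients are monotone and bounded, so the deviations are summable over infinite time.

## 5 Related Work

**Sharpness-Aware Minimization.** Andriushchenko and Flammarion (2022) and Moon et al. (2026) study the implicit bias of SAM in diagonal linear networks. Wen et al. (2023) identify the sharpness it penalizes for smooth losses, and Baek et al. (2024) examine its robustness to label noise. Sun and Lin (2026) prove stability bounds for shallow networks, with smooth activations and a radius that shrinks with the training horizon. The closest work is Chen et al. (2023), whose model and deactivation mechanism we use.

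**Benign Overfitting in Neural Networks.** Cao et al. (2022) and Kou et al. (2023) established transitions for convolutional networks trained by gradient descent. The idea of controlling ratios of loss derivatives comes from Chatterji and Long (2021), and was developed for networks by Frei et al. (2022) and Kou et al. (2023).

Meng et al. (2023) and Huang et al. (2025) suppress memorization by gradient regularization and by injected label noise, respectively. The latter work avoids the condition $\kappa\ge\tilde\Omega(1)$. It uses squared ReLU activations and noise orthogonal to $\mu$, so Proposition 4.2 does not apply there, and its training loss stays of constant order.

Our lower bounds use the known fact that a bias-free two-layer ReLU network has a linear odd part (see Zhang et al., 2025). Kou et al. (2023) use a related symmetrization of the test noise.

## 6 Conclusion

We determined the test error of SAM in a small-radius and a large-radius regime, and showed that SAM alone reaches the optimal signal threshold. Several cases remain open. Theorem 3.2 requires a wide network and a learning rate within logarithmic factors of $Bm/D$. Radii between the two regimes are not covered. We also retain the assumption $d\ge\tilde\Omega(n^2)$, and we do not treat the smaller initialization in the SGD theorem of Chen et al. (2023).

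## Appendix A: Preliminary Lemmas

Let $C_0$ be a large absolute constant, and take $C$ large in terms of $C_0$. Constants in $O(\cdot)$ do not depend on $C$, so any spare power of $\Lambda$ absorbs them. Put $\omega=C_0\sqrt{K/d}$ and $\iota=\Lambda^{-40}$. We use the following consequences of Condition 3.1 without comment:
$$(1+\theta)n\omega\le\Lambda^{-49},\qquad (1+\theta)^2n\kappa^2/d\le\Lambda^{-100},\qquad \lambda\le h\Lambda^{-100},$$
$$\kappa\ge1/\Lambda,\qquad G-1\le\beta\Lambda^{-3/2},\qquad G\le\Lambda^2,\qquad e^{-K}\le\epsilon\delta\Lambda^{-100}.$$

For standard normal $Z$, let $\psi_a(x)=\mathbb E\sigma(aZ+x)$ and $\psi=\psi_\beta$. This function is increasing, convex and 1-Lipschitz. It satisfies $\psi_a(0)=a/\sqrt{2\pi}$ and $\psi_a(x)-\psi_a(-x)=x$. The function $\log S$ is also 1-Lipschitz.

The training margins decompose as
$$y_if_i=y_i\hat y_iV_{\hat y_i}+A_i-F_i,\tag{A.1}$$
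where
$$V_j=\frac1m\sum_r[\sigma(v_{j,r})-\sigma(-v_{-j,r})],\quad A_i=\frac1m\sum_r\sigma(u_{y_i,r,i}),\quad F_i=\frac1m\sum_r\sigma(u_{-y_i,r,i}).$$

Let $\bar w=m^{-1}\sum_{j,r}jw_{j,r}$ and $b_i=\langle\mu,z_i\rangle/\|\mu\|^2$. Define
$$e_0=\mu/\|\mu\|,\qquad e_i=z_i/\sqrt D\ \ (1\le i\le n),\qquad e_{n+1}=\bar w^0/(\sigma_0\sqrt{2d/m}).$$
For a batch $I$, let $Y_\pm=\sum_{i\in I:\hat y_i=\pm1}y_i\hat y_i$ and $X_I=\min\{Y_+,Y_-,Y_++Y_-\}$. For every value of $\tilde v_{j,r}$,
$$\sum_{i\in I}y_i\hat y_i\mathbf 1\{j\hat y_i\tilde v_{j,r}\ge0\}\ge X_I.\tag{A.2}$$

**Lemma A.1.** *With probability at least $1-\delta/2$, the following hold for all indices.*

*(a) $|\langle e_k,e_l\rangle-\mathbf 1\{k=l\}|\le\omega$ and $|b_i|\le G-1$. In particular, the Gram matrix of the $e_k$ is within $\iota$ of the identity in operator norm.*

*(b) $|u^0_{j,r,i}|\le C_0\beta\sqrt K$ and $|v^0_{j,r}|\le C_0\beta\kappa\sqrt{K/d}$.*

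*(c) The empirical distribution function of $(u^0_{j,r,i}/\beta)_{r\le m}$ is uniformly within $\iota$ of $\Phi$. Moreover, for all $x\in\mathbb R$,*
$$\Big|\frac1m\sum_r\sigma(u^0_{j,r,i}+x)-\psi(x)\Big|\le\iota,\qquad \Big|\frac1m\sum_r\sigma(\pm v^0_{j,r}+x)-\psi_{\sigma_0\|\mu\|}(x)\Big|\le\frac\beta{\sqrt m}.$$

*(d) Each true class has $\frac n2(1-p+O(\iota))$ clean samples and $\frac n2(p+O(\iota))$ flipped samples.*

*(e) $\sum_bX_{I_{t,b}}\ge\nu n/40$ for every $t\le e^K$.*

*Proof.* Since $b_i\sim N(0,\kappa^{-2})$, the bound on the $b_i$ fails with probability at most $\delta/4$. Each other assertion fails with probability $O(e^{-10K})$ after a union bound. For (a), (b) and (d), this follows from Gaussian, chi-square and Hoeffding tail bounds.

For (c), consider $m$ independent $N(0,a^2)$ variables. Except with probability $e^{-20K}$, they are all $O(a\sqrt K)$ in absolute value, and the Dvoretzky–Kiefer–Wolfowitz inequality bounds the error of their empirical distribution function by $O(\sqrt{K/m})$. The $L^1$ distance between the two distribution functions is then $O(aK/\sqrt m)$. This distance bounds the error in the mean of every 1-Lipschitz function. Apply this with $a=\sigma_0\|\mu\|=\beta\kappa/\sqrt d$, and conditionally on $z_i$ with $a=\beta\|e_i\|=\beta(1+O(\omega))$.

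For (e), write $Y=Y_++Y_-$. Then $2X_I\ge Y-|Y_+-Y_-|-\sigma(-Y)$. We have $\mathbb EY=B\nu$ and $\mathbb E|Y_+-Y_-|=\mathbb E|\sum_{i\in I}y_i|\le\sqrt B$. Also,
$$\mathbb E\sigma(-Y)\le\tfrac12\big(\sqrt{B^2\nu^2+B}-B\nu\big)\le1/(4\nu).$$
Since $B\nu^2\ge1.8$, these give $\mathbb EX_I\ge B\nu/20$. Condition on the partition. Changing one sample changes $\sum_bX_{I_{t,b}}$ by at most 2, so McDiarmid's inequality bounds the failure probability in one epoch by $e^{-\nu^2n/3200}$. ∎

We work on this event below. By (c), each sample has at least $m/4$ matched filters with $u^0\ge\beta/2$. With $R_{j,r}=\sum_i\rho_{j,r,i}$, Lemma 3.4 and (a) give
$$|u-u^0-j\gamma b_i-jy_i\rho|\le\omega R_{j,r},\qquad |v-v^0-\gamma|\le\omega R_{j,r}\kappa/\sqrt d.\tag{A.3}$$

**Lemma A.2 (The perturbation).** *Let $N_i=m^{-1}\#\{(j,r):u_{j,r,i}\ge0\}$, and suppose $N_i\ge1/4$ for all $i$ in the current batch $I$. There are numbers*
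$$\Delta_i=(1+O(\iota))\,\frac{\theta\beta\,a_i}{\big(B^{-1}\sum_{k\in I}N_ka_k^2\big)^{1/2}}$$
*such that, for $i\in I$ and all $j,r$,*
$$\big|\tilde u-u+jy_i\Delta_i\mathbf 1\{u\ge0\}\big|\le\iota,\qquad |\tilde v-v|\le3B\theta\beta\Big(\frac{\kappa^2}d+\frac{\omega\kappa}{\sqrt d}\Big)\le\iota.$$

*Proof.* The matrix $Q=-Bm\nabla L_I(W)$ has columns
$$Q_{j,r}=\sum_{k\in I}a_kjy_k\big[\mathbf 1\{j\hat y_kv_{j,r}\ge0\}\hat y_k\mu+\mathbf 1\{u_{j,r,k}\ge0\}z_k\big].$$
The squared coefficient of $e_0$ in a column is at most $D(B\kappa^2/d)\sum_ka_k^2$. By Lemma A.1(a),
$$\|Q\|_F^2=(1+O(\iota))\,mD\sum_{k\in I}N_ka_k^2.$$
Set $\Delta_i=\tau Da_i/\|Q\|_F$. This has the stated form, and Cauchy–Schwarz gives $\sum_k\Delta_k\le3B\theta\beta$.

Now take inner products of $\tilde w_{j,r}-w_{j,r}=-\tau Q_{j,r}/\|Q\|_F$ with $z_i$ and $j\mu$. The errors are at most $2\omega\sum_k\Delta_k$ and $(\kappa^2/d+\omega\kappa/\sqrt d)\sum_k\Delta_k$, respectively. ∎

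**Lemma A.3.** *Fix $W$ and numbers $\varsigma,M>0$. Suppose that, outside a set of test points of probability $e^{-K}$,*
$$\hat yf(W,x)=\varsigma\big(M+Z+O(\Lambda^{-3}(1+M))\big),$$
*where $Z$ is standard normal. Then $\mathcal E(W)\simeq\Phi(-M)$.*

*Proof.* Up to $e^{-K}$, the error lies between the two values $\Phi(-M\pm O(\Lambda^{-3}(1+M)))$. If $M\le\sqrt\Lambda$, both equal $(1+O(\Lambda^{-2}))\Phi(-M)$, because $|(\log\Phi)'(x)|\le1+|x|$. Otherwise, both values and $\Phi(-M)$ are at most $e^{-\Lambda/8}\le e^{-K}$. ∎

*Proof of Proposition 4.2.* The identity $\sigma(u)-\sigma(-u)=u$ gives
$$f(W,x)-f(W,-x)=\langle\bar w,\hat y\mu+z\rangle.$$
If $\langle\bar w,\mu+\hat yz\rangle\le0$, at least one of $(x,\hat y)$ and $(-x,-\hat y)$ is therefore misclassified. These two points have the same law, so
$$\mathcal E(W)\ge\frac12\Phi\Big(-\kappa\frac{\langle\bar w,e_0\rangle}{\|\bar w\|}\Big)\ge\frac12\Phi(-\kappa).\tag{A.4}$$
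If $\bar w=0$, the same argument gives $\mathcal E(W)\ge1/2$. ∎

## Appendix B: Proofs for SGD and Small-Radius SAM

Sections B.1–B.3 assume the hypotheses of Theorem 3.2. They imply $\kappa\ge\Lambda^{12}$ and $mq\ge\Lambda^{74}$. Since $d^{-1/2}\le q\le e^{-u_*^2/2}$, they also imply $\theta\le u_*\le\sqrt K$.

### B.1 Noise Coefficient Analysis

Let $x_*$ attain the maximum in (3.1). If $x_*>0$, then $1=\vartheta'(x_*)\le\sqrt2\theta\phi(x_*)$. Together with $\Phi(-x)\ge\phi(x)/(1+x)$, this gives $x_*\le\sqrt K$ and $\Phi(-x_*)\ge1/\Lambda$. Both also hold if $x_*=0$. Hence
$$\vartheta(x_*)\le\sqrt2\theta\big(1-1/(2\Lambda)\big).\tag{B.1}$$

Put $\chi=\Lambda^{-6}$. Call a matched pair *free* if $u^0/\beta\ge u_*+\chi$, and *held* if $u^0/\beta\le u_*-\chi$. Except with probability $O(e^{-10K})$, the following counts hold:

- For each sample, the number of free pairs and the number of matched pairs that are not held both equal $mq(1+O(\sqrt\Lambda\chi))$.
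- Each filter belongs to $O(nq+K)$ matched pairs that are not held.

Indeed, $\Phi(-(u_*\pm\chi)(1+O(\omega)))=q(1+O(\sqrt\Lambda\chi))$. Apply Chernoff bounds conditionally on $z_i$ for the first count. For the second, condition on $w^0_{j,r}$, using $s\|w^0_{j,r}\|=\beta(1+O(\omega))$.

Define $\alpha_0=0$ and $\alpha_{t+1}=\alpha_t+qhS(-\alpha_t)$. The inequalities $1+x\le e^x\le1/(1-x)$ give
$$1+qht/2\le e^{\alpha_t}\le1+qht.\tag{B.2}$$
Thus $\alpha_t\le K$ for $t\le e^K$, and $\alpha_t\ge0.4$ for $t\ge1/(qh)$.

**Proposition B.1.** *At every iterate in an epoch $t\le e^K$:*

*(i) $|qc_i-\alpha_t|\le2\Lambda^{-4}$.*

*(ii) Free pairs have $\rho=c_i$.*

*(iii) Held pairs have $\rho\le\beta x_*+2h$.*

*(iv) Mismatched pairs have $\rho\le\Lambda\beta$.*

*Moreover, $y_if_i=\alpha_t+O(\Lambda^{-4})$, and $\tilde a_i=(1+O(\Lambda^{-4}))S(-\alpha_t)$ at each visit.*

*Proof.* Assertions (i)–(iv) hold initially. Assume them up to the current iterate.

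**Step 1: preactivations.** We have
$$c_i\le\Lambda/q,\qquad |\gamma_{j,r}|\le\Lambda^{-49},\qquad R_{j,r}=O(\Lambda n+\Lambda^2/q).\tag{B.3}$$
By (A.3), $|u-u^0-jy_i\rho|\le\iota$ and $|v|\le\iota$. In particular $N_i\ge1/4$, so Lemma A.2 applies.

It follows that a pair with $u^0<-2\iota$ never fires. A mismatched pair fires if $u^0-\rho>2\iota$, and does not fire if $u^0-\rho<-2\iota$. By Lemma A.1(b), the next step preserves (iv).

**Step 2: early clocks.** Let $T_1=\lceil3\Lambda\beta/h\rceil$. Before epoch $T_1$, all clocks are at most $4\Lambda\beta$, so all preactivations are $O(\Lambda^{-9})$. Hence $a_i=\frac12+O(\Lambda^{-9})$, $\Delta_i=O(\theta\beta)$ and $\tilde a_i=\frac12+O(\Lambda^{-9})$. For the epochs $t\le T_1$ reached so far,
$$c_i^{(t,0)}/\beta=ht/(2\beta)+O(\Lambda^{-8}).\tag{B.4}$$
In particular, $c_i\ge\Lambda\beta$ from epoch $T_1$ on.

**Step 3: active filters.** Fix $i$ in the current batch, so that $c_i=c_i^{(t,0)}$. By Step 1, a matched pair with $|u^0|>2\iota$ keeps its initial sign.

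Call a mismatched pair exceptional if $|u^0-c_i^{(t',0)}|\le2\iota$ for some $t'\le\min\{t,T_1\}$. By Lemma A.1(c), the exceptional fraction is $O(T_1\iota/\beta)=O(\Lambda^{-14})$. This is where we use $h\ge\Lambda^{-25}$.

Every other mismatched pair fires at each visit until its clock first exceeds $u^0$, and never afterwards. This happens by epoch $T_1$. Such a pair has $u\ge0$ exactly when $u^0>c_i$. Therefore
$$N_i=\tfrac12+\Phi(-c_i/\beta)+O(\Lambda^{-14}).\tag{B.5}$$

**Step 4: the shift.** By (A.1), (ii)–(iv) and the counts above,
$$y_if_i=qc_i(1+O(\sqrt\Lambda\chi))+O(\Lambda\beta)=qc_i+O(\Lambda^{-9/2}).\tag{B.6}$$
For $t<T_1$, Lemma A.2 with (B.4) and (B.5) gives
$$\Delta_i/\beta=\vartheta(c_i/\beta)+O(\Lambda^{-7}).\tag{B.7}$$
For $t\ge T_1$, we have $N_i=\frac12+O(\Lambda^{-14})$. Also $a_i/a_k=1+O(\Lambda^{-4})$, by (i) and (B.6). Using (B.1), we get
$$\Delta_i/\beta=\sqrt2\theta(1+O(\Lambda^{-4}))\in[\vartheta(x_*),2\theta].\tag{B.8}$$
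In both cases $\Delta_i=O(\theta\beta)$, so $|y_i\tilde f_i-qc_i|\le\Lambda^{-4}$. With (i), this proves the last two assertions of the proposition.

**Step 5: free and held pairs.** A free pair satisfies
$$u/\beta\ge u_*+\chi+c_i/\beta-\iota/\beta\ge\vartheta(c_i/\beta)+\chi/2.$$
It fires for $t<T_1$ by (B.7). For $t\ge T_1$, it has $u\ge\Lambda\beta$ and fires by (B.8). This preserves (ii).

A held pair with $\rho<\beta x_*+h$ satisfies (iii) after the step. Otherwise it has fired before, so $u^0\ge-2\iota$ and $u\ge0$. It also has $c_i\ge\beta x_*$. Since $\vartheta$ is nondecreasing, (B.7) and (B.8) give $\Delta_i/\beta\ge\vartheta(x_*)-O(\Lambda^{-7})$. On the other hand,
$$u/\beta\le u_*-\chi+x_*+O(h/\beta)\le\vartheta(x_*)-\chi/2.$$
So the pair does not fire, and (iii) is preserved.

**Step 6: clocks.** Over an epoch, $qc_i^{(t,0)}-\alpha_t$ changes by $qh[S(-y_i\tilde f_i)-S(-\alpha_t)]$, which has size at most $h$. By Step 4, the change points toward zero whenever the difference exceeds $\Lambda^{-4}$ in absolute value. The difference is thus at most $\Lambda^{-4}+h$ at epoch boundaries, and at most $\Lambda^{-4}+2h$ within epochs. This preserves (i). ∎

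### B.2 Signal Coefficient Analysis

Put $J=n\kappa^2/(qd)$ and $\Gamma'_t=\nu J\alpha_t/2$, so that $\Gamma'_{t+1}-\Gamma'_t=\nu\lambda S(-\alpha_t)$.

**Lemma B.2.** *At $W^{(t)}$ with $t\in[1/(qh),e^K]$, both $\gamma_{j,r}$ and $v_{j,r}-v^0_{j,r}$ equal $(1+O(\Lambda^{-3}))\Gamma'_t$.*

*Proof.* By Proposition B.1, (A.2) and Lemma A.1(e), every epoch increases $\gamma_{j,r}$ by at least $(\Gamma'_{t+1}-\Gamma'_t)/25$. If $\tilde v_{j,r}$ keeps one strict sign throughout the epoch, Lemma A.1(d) shows that the increase is $(1+O(\Lambda^{-3}))(\Gamma'_{t+1}-\Gamma'_t)$.

We have $2\lambda=hqJ$ and $\omega\kappa/\sqrt d\le\Lambda^{-11}\kappa^2/d$. By (A.3), (B.3) and Lemma A.2, both $v$ and $\tilde v$ stay within $\Lambda^{-8}J$ of $v^0+\gamma^{(t,0)}$ during epoch $t$. The sign is therefore constant unless $|v^0+\gamma^{(t,0)}|\le\Lambda^{-8}J$.

Since $\gamma^{(t,0)}$ is increasing, epochs of the latter kind contribute $O(\Lambda^{-8}J)$ in total to $\gamma$. By the first paragraph, they contribute $O(\Lambda^{-8}J)$ to $\Gamma'$ as well. Finally, $\Gamma'_t\ge\nu J/5\ge J/\Lambda$ on the stated interval. ∎

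### B.3 Test Error Analysis

*Proof of Theorem 3.2.* Proposition B.1 and (B.2) give $L_{\mathcal S}(W^{(t)})\le2e^{-\alpha_t}\le4/(qht)$.

Fix $t$ and put $\varsigma=\frac12\alpha_t\sqrt{n/d}$, so that $\Gamma'_t=M\varsigma$. Since $m\ge d/n$, we have $\beta\sqrt{K/m}=O(\Lambda^{-9}\varsigma)$. By Lemmas B.2 and A.1(c), the signal patch contributes
$$V_{\hat y}=\Gamma'_t+O(\Lambda^{-3}(\Gamma'_t+\varsigma))\tag{B.9}$$
to $\hat yf$.

Let $\Pi$ be the orthogonal projection onto the span of $\mu,z_1,\dots,z_n$. All gradients lie in this span and depend on $W$ only through $\Pi W$. Condition on the training data, the batches, $\Pi W^0$ and the test noise $z$. The variables $\langle(I-\Pi)w_{j,r},z\rangle$ are then independent centered Gaussians with standard deviation $\beta'=\sigma_0\|(I-\Pi)z\|$. The noise output is a $\sqrt{2/m}$-Lipschitz function of them.

Write $k_{j,r}=\langle\Pi w_{j,r},z\rangle$ and $Z=\hat y\langle\Pi\bar w,z\rangle/(s\|\Pi\bar w\|)$. Given the training run, $Z$ is standard normal. By Gaussian concentration, the following hold except with probability $e^{-10K}$ over the training run and the test point:
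$$\beta/2\le\beta'\le2\beta,\qquad k_{j,r}^2=O(Ks^2\|\Pi w_{j,r}\|^2),\qquad |Z|\le\sqrt\Lambda,$$
$$\frac1m\sum_{j,r}j\sigma(\langle w_{j,r},z\rangle)=\frac1m\sum_{j,r}j\psi_{\beta'}(k_{j,r})+O(\beta\sqrt{K/m}).$$
Apply Markov's inequality and a union bound over $t\le e^K$. Except with probability $e^{-7K}$ over training, these relations fail at each $t$ on a set of test points of probability at most $e^{-K}$.

Taylor's theorem gives $\psi_{\beta'}(k)=\psi_{\beta'}(0)+k/2+O(k^2/\beta)$. The constant terms cancel between $j=1$ and $j=-1$.

For the quadratic terms, Proposition B.1 gives $m^{-1}\sum_{j,r}\rho_{j,r,i}^2=O(\alpha_t^2/q)$. Lemma A.1(a,b) gives $s^2\|\Pi w^0_{j,r}\|^2=O(\beta^2Kn/d)$. Hence
$$\frac{s^2}m\sum_{j,r}\|\Pi w_{j,r}\|^2=O\Big(\frac{\beta^2Kn}d+\frac{(\Gamma'_t)^2}{\kappa^2}+\frac{n\alpha_t^2}{qd}\Big)=O\Big(\frac{\Lambda^2\Gamma'_t}{\kappa^2}\Big).$$
The quadratic terms thus total $O(K\Lambda^2\Gamma'_t/(\beta\kappa^2))=O(\Lambda^{-11}\Gamma'_t)$.

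The linear terms contribute $\frac s2\|\Pi\bar w\|Z$ to $\hat yf$. With $\bar\gamma=m^{-1}\sum_{j,r}\gamma_{j,r}$ and $\bar\rho_i=m^{-1}\sum_{j,r}\rho_{j,r,i}$, we have
$$\bar w=\bar w^0+\bar\gamma\frac{\mu}{\|\mu\|^2}+\sum_iy_i\bar\rho_i\frac{z_i}D.\tag{B.10}$$
As in (B.6), $\bar\rho_i=\alpha_t+O(\Lambda^{-4})$. Lemma A.1(a) and the triangle inequality yield
$$\tfrac s2\|\Pi\bar w\|=\varsigma(1+O(\Lambda^{-4}))+O(\Gamma'_t/\kappa).$$

Combining these estimates with (B.9), we obtain
$$\hat yf=\Gamma'_t+\varsigma Z+O(\Lambda^{-3}(\Gamma'_t+\varsigma)).$$
Lemma A.3 completes the proof. The failure probabilities sum to less than $\delta$. ∎

### B.4 Test Error Lower Bound for SGD

*Proof of Proposition 3.3.* We first show by induction that $c_i\le\Lambda^5$ for $t\le e^\Lambda$. Under this bound, (A.3) gives $|u-u^0-jy_i\rho|\le\iota$ and $|v|\le\iota$. Matched pairs with $u^0\ge\beta/2$ therefore fire at every visit. Hence
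$$\bar\rho_i\ge c_i/4,\qquad y_if_i\ge c_i/4-\Lambda^4.$$
Once $c_i\ge\Lambda^5/2$, we have $a_i\le e^{-\Lambda}$. So $c_i\le\Lambda^5/2+3h$, which closes the induction.

Write (B.10) as $\bar w=\sum_{k=0}^{n+1}g_ke_k$. Since $|\bar\gamma|\le8(\kappa^2/d)\sum_i\bar\rho_i$, we have $|g_0|\le8\kappa\sqrt{n/d}\,\|g\|$. Lemma A.1(a) gives $\|\bar w\|\ge\|g\|/2$, and then
$$\kappa\frac{|\langle\bar w,e_0\rangle|}{\|\bar w\|}\le16\kappa^2\sqrt{n/d}+2\kappa\omega\sqrt{n+1}\le0.17.$$
By (A.4), $\mathcal E\ge\frac12\Phi(-0.17)>0.2$. ∎

## Appendix C: Proofs for Large-Radius SAM

Assume the hypotheses of Theorem 4.1, and consider only iterates $(t,b)$ with $\Gamma_t\le\bar\Gamma$. In this appendix, put
$$T_1=\lceil\Lambda^{-16}/\lambda\rceil,\qquad \rho_{\max}=2C_0\beta\sqrt K,\qquad \zeta=2\Lambda^{-12},\qquad g_i(t)=y_i\Gamma_tb_i.$$
Then $T_1\le e^K$. Each $g_i(t)$ is monotone in $t$, and $|g_i(t)|\le\beta/\Lambda$.

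Let $\varphi(x)=1-p-S(x)$. We have $\varphi\le1/2$ on $[0,\infty)$ and $\varphi\ge\nu/4$ on $[0,\nu]$. Consequently,
$$\Gamma_{T_1}\le\Lambda^{-16},\qquad \Lambda^{-3}\le\Gamma_{T_0}\le\Lambda^{-2}\le1/G.\tag{C.1}$$

### C.1 Noise Memorization Prevention

**Proposition C.1.** *Every iterate under consideration satisfies*
$$\rho_{j,r,i}\le\rho_{\max},\qquad |\gamma_{j,r}-\Gamma_t|\le\Lambda^{-14},\qquad \gamma_{j,r}\ge\Lambda^{-18}\ \text{ if }t\ge T_1.\tag{C.2}$$
*The step taken from it satisfies*
$$3\rho_{\max}\le\Delta_i\le\theta^2\beta\qquad(i\in I_{t,b}).\tag{C.3}$$

Assertion (C.2) holds initially. The next two lemmas form the induction step.

We first record what these bounds imply. Let $U=u^0+jy_i(g_i(t)+\rho)$. By (A.3), assertion (C.2) gives
$$|u-U|\le\zeta,\qquad |v-\gamma|\le\iota,\qquad |u|\le2\rho_{\max}.$$
Matched pairs with $u^0\ge\beta/2$ then have $u>0$, so Lemma A.2 applies. Both $V_j$ and $\tilde V_j$ equal $\Gamma_t+O(\Lambda^{-14})$.

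If (C.3) also holds, Lemma A.2 gives the following rules at a visit:

- A matched pair has $\tilde u\le\iota$, and it fires only if $-\iota\le u<0$.
- A mismatched pair has $u-\iota\le\tilde u\le2\theta^2\beta$. It fires if $u\ge0$, and only if $u\ge-\iota$.

**Lemma C.2.** *Suppose (C.2) holds up to the current iterate and (C.3) held at all earlier steps. Then (C.3) holds at the current step. If $t\ge T_1$, then for all $i$,*
$$y_if_i=y_i\hat y_i\Gamma_t+\psi(g_i(t))+O(\zeta).\tag{C.4}$$

*Proof.* **Matched pairs.** We claim that $\sigma(u)=\sigma(u^0+g_i(t))+O(\zeta)$. This is clear if the pair has never fired. Otherwise, let $t'$ and $t''$ be the epochs of its first and latest firings. Just before each firing, $|U|\le2\zeta$. Hence
$$u^0+g_i(t')\ge-2\zeta,\qquad u^0+g_i(t'')+\rho\le3\zeta.$$
If $g_i$ is nondecreasing, then $\rho\le5\zeta$. If $g_i$ is nonincreasing, then $u^0+g_i(t)\le U\le3\zeta$. The claim follows in both cases. By Lemma A.1(c),
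$$A_i=\psi(g_i(t))+O(\zeta).\tag{C.5}$$

**Mismatched pairs, first stage.** Up to iterate $(T_1,0)$, (C.1) gives $|g_i|\le\zeta$, so $|u-(u^0-\rho)|\le2\zeta$. A pair that has fired at every visit has $\rho=c_i$. A pair that has missed a visit had $u<0$ then, and now satisfies $u^0-c_i\le u^0-\rho\le2\zeta$.

With $\Psi(c)=\psi(-c)$, it follows that $F_i=\Psi(c_i)+O(\zeta)$. At every earlier visit, (A.1) and the firing rules give
$$1/\tilde a_i=1+e^{y_i\tilde f_i}\le1+2e^{-\Psi(c_i)}\le3.\tag{C.6}$$

Put $\Psi_k=\Psi(c_i^{(k,0)})$. The function $\Psi$ is positive, convex and decreasing, and $c_i^{(k,0)}\le hk$. For each completed epoch $k<T_1$, convexity and (C.6) give
$$\Psi(hk)-\Psi(hk+h)\le\frac{\Psi_k-\Psi_{k+1}}{\tilde a_i}\le\Psi_k-\Psi_{k+1}+2\int_{\Psi_{k+1}}^{\Psi_k}e^{-x}\,dx.$$
Summing over $k<t$ yields $0\le\Psi_t-\Psi(ht)\le2$. Every sample in the current batch has clock $c_i^{(t,0)}$. For $t<T_1$, the margins in that batch therefore differ by at most 3.

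**Mismatched pairs, second stage.** By (C.6), $c_i^{(T_1,0)}\ge hT_1/3>\rho_{\max}$. Every mismatched pair has thus missed a visit, and has $U\le3\zeta$ at $(T_1,0)$.

This bound persists. At later visits, $\tilde a_i\ge S(-\Gamma_t-1)\ge1/(4\Lambda)$, while
$$|g_i(t+1)-g_i(t)|\le\lambda\Lambda^2\le h/(4\Lambda).$$
If $U>\zeta$ at the start of an epoch, the pair fires in that epoch, and $U$ is no larger at the start of the next. If $U\le\zeta$, it is at most $\zeta+h$ at the start of the next. Within an epoch, $U$ cannot increase.

Hence $F_i=O(\zeta)$, which with (C.5) proves (C.4). In particular, $|y_if_i-\psi(0)|\le G\bar\Gamma+O(\zeta)$.

**The shift.** In both stages, ratios $a_i/a_k$ within the batch are at most $\varrho=e^{2G\bar\Gamma+3}$. Since $1/4\le N_k\le2$, Lemma A.2 gives
$$\theta\beta/(2\varrho)\le\Delta_i\le3\varrho\theta\beta.$$
The hypothesis $\theta\ge C\sqrt K e^{2G\bar\Gamma}$ now implies (C.3). ∎

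**Lemma C.3.** *If (C.2) and (C.3) hold up to and including the current iterate and step, then (C.2) holds at the next iterate.*

*Proof.* **Noise coefficients.** A matched pair fires only if $U\le\zeta$, and a mismatched pair only if $U\ge-2\zeta$. In either case, after firing,
$$\rho\le|u^0|+|g_i|+2\zeta+h\le\rho_{\max}.$$

**A summable error.** At a visit, define
$$a_i^\circ=S(-y_i\tilde f_i-\tilde F_i)=S(-y_i\hat y_i\tilde V_{\hat y_i})+O(\iota).$$
Since $S'\le S$ and $S$ is increasing,
$$0\le\tilde a_i-a_i^\circ\le\tilde a_i\tilde F_i\le\frac{2\theta^2\beta}m\sum_r\tilde a_i\mathbf 1\{\tilde u_{-y_i,r,i}\ge0\}.$$
Multiplied by $h$, each summand on the right is the increment of $\rho_{-y_i,r,i}$. Let $E_k$ be the sum of $(2\lambda/n)(\tilde a_i-a_i^\circ)$ over the visits made so far in epoch $k$. Telescoping gives, regardless of the number of epochs,
$$\sum_kE_k\le2\theta^2\beta\rho_{\max}\,n\kappa^2/d\le\iota.\tag{C.7}$$

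**Signal coefficients, first stage.** Up to $(T_1,0)$, we have $|\gamma_{j,r}|\le2\lambda T_1\le4\Lambda^{-16}$. This gives the second bound in (C.2), and also $a_i^\circ=\frac12+O(\Lambda^{-16})$. By (A.2), Lemma A.1(e) and (C.7),
$$\gamma_{j,r}^{(T_1,0)}\ge\lambda T_1\big(\nu/40-O(\Lambda^{-16})\big)-\iota\ge\Lambda^{-17}.$$

**Signal coefficients, second stage.** Now (C.2) gives $\tilde v_{j,r}>0$ for all $j,r$. Filters with the same $j$ receive identical signal increments, so their coefficients stay within $8\Lambda^{-16}$ of each other.

Fix $j$ and let $\underline\gamma_k=\min_r\gamma_{j,r}^{(k,0)}$. Throughout epoch $k$, $\tilde V_j=\underline\gamma_k+O(\Lambda^{-16})$. Since $(1-p)S(-x)-pS(x)=\varphi(x)$, Lemma A.1(d) gives, for each completed epoch $k\ge T_1$,
$$\big|\underline\gamma_{k+1}-\underline\gamma_k-\lambda\varphi(\underline\gamma_k)\big|\le O(\lambda\Lambda^{-16})+E_k.\tag{C.8}$$

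If $\underline\gamma_k\le\nu$, then $\varphi(\underline\gamma_k)\ge\nu/4$, so $\underline\gamma_{k+1}\ge\underline\gamma_k-E_k$. Otherwise, $\underline\gamma_{k+1}\ge\nu-2\lambda$. By (C.7), $\underline\gamma_k\ge\Lambda^{-17}-\iota$ throughout.

Both $\underline\gamma_k$ and $\Gamma_k$ lie in $[0,1+\log\Lambda]$, where $1/(12\Lambda)\le S'\le1/4$. Thus (C.8) implies
$$|\underline\gamma_{k+1}-\Gamma_{k+1}|\le\Big(1-\frac{\lambda}{12\Lambda}\Big)|\underline\gamma_k-\Gamma_k|+O(\lambda\Lambda^{-16})+E_k.$$
Iterating from $T_1$ and using (C.7) gives $|\underline\gamma_k-\Gamma_k|=O(\Lambda^{-15})$. A partial epoch changes each coefficient by at most $2\lambda$. Both signal bounds in (C.2) follow. ∎

Lemmas C.2 and C.3 prove Proposition C.1.

### C.2 Test Error Analysis

*Proof of Theorem 4.1.* Let $t\ge T_0$ and $\Gamma_t\le\bar\Gamma$. By (C.4),
$$y_if_i=y_i\hat y_i\Gamma_t+\beta/\sqrt{2\pi}+O(\beta/\Lambda).$$
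If $\beta\ge\Lambda$, this is at least $\beta/3$, because $\Gamma_t\le\log\Lambda$. The loss is then at most $e^{-\Lambda/3}\le\epsilon$. If $\beta\le\Gamma_t$, the margin has the sign of $y_i\hat y_i$. This proves items 2 and 3.

For fresh noise $z$, put $b(z)=\langle\mu,z\rangle/\|\mu\|^2$. Call $z$ typical if:

- $|b(z)|\le\Lambda^2$;
- $|\langle z,z_i\rangle|\le\omega D$ for all $i$;
- $|m^{-1}\sum_r\sigma(\langle w^0_{j,r},z\rangle+x)-\psi(x)|\le\iota$ for both $j$ and all $x$.

As in Lemma A.1, $z$ is atypical with joint probability $O(e^{-10K})$. By Markov's inequality, except with probability $e^{-8K}$ over the training data and initialization, the atypical set has probability at most $e^{-K}$. This set does not depend on $t$.

For typical $z$, Lemma 3.4 and (C.2) give
$$\langle w_{j,r},z\rangle=\langle w^0_{j,r},z\rangle+j\Gamma_tb(z)+O(\zeta).$$
Therefore
$$f(W^{(t)},x)=\hat y\Gamma_t+\psi(\Gamma_tb(z))-\psi(-\Gamma_tb(z))+O(\zeta)=\Gamma_t(\hat y+b(z))+O(\zeta).$$
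The variable $Z=\kappa\hat yb(z)$ is standard normal, and $\Gamma_t\ge\Lambda^{-3}$ by (C.1). Hence
$$\hat yf(W^{(t)},x)=\frac{\Gamma_t}\kappa\big(\kappa+Z+O(\Lambda^{-9}\kappa)\big).$$
Lemma A.3 proves item 1 for all such $t$ simultaneously. The total failure probability is less than $\delta$. ∎
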